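# Near-Optimal Estimation of Hidden Markov Processes over Graphs: Efficient Estimators and Matching Cryptographic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted distributed estimation over a graph in which measurements travel one link per time step. For Gaussian linear systems, the optimal estimator is a Kalman filter for teams. We ask whether anything efficient takes its place for a finite-state hidden Markov process. If $\kappa$ bounds the condition number of the weight, separate filters at the nodes come within a factor $\kappa$ of the optimal cost. We construct randomized estimators that come within a factor $1+\varepsilon$, in time polynomial in the model size, the horizon, $\kappa$ and $1/\varepsilon$, in two cases. The first is any weight on a fixed graph in which any two mutually unreachable nodes are reached by all other nodes. The second is any graph, when sign changes make the off-diagonal weights nonpositive. If one-way functions secure against polynomial-size circuits exist, both conditions are exact. For every other graph, every other sign pattern and every $\delta>0$, there are finite-horizon instances on which no polynomial-size estimator comes within a factor $\kappa^{1-\delta}$, however much effort goes into its design. Two sensors reporting to a fusion centre already form such a graph. If exponentially hard one-way functions of linear size exist, there are instances on which the best factor for estimators of size $S$ has order $\kappa/\log^2S$, which matches a general construction. The lower bounds carry over to distributed state feedback.

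**Index Terms.** Distributed estimation, team decision theory, hidden Markov models, computational complexity.

## I. Introduction

### A. Background

Optimal decisions under decentralized information can be complicated even in very small problems [1]. The main exception is the Gaussian quadratic team, where linear decisions are optimal for static [2] and partially nested [3] information. Barta and Sandell [4] obtained a Kalman filter for such teams. Gattami and Mitter [5] treated systems over graphs with delays. They showed that an unweighted error criterion gives one Kalman filter per node, whereas a weight that couples the nodes leads to a joint Riccati equation, dual to state feedback with correlated disturbances. Further Gaussian solutions appear in [6]–[8].

Outside the Gaussian case, the basic model with an efficient centralized filter is the finite hidden Markov chain. For teams, common-information methods apply when old measurements reach everyone [9]. The hardness results in [10]–[12] concern the search for a strategy with discrete decisions. Weighted estimation is instead an unconstrained, strongly convex problem. We ask whether it has a near-optimal solution that the nodes can evaluate at all.

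The closest work concerns large linear systems. Andoni, Krauthgamer and Pogrow [13] separated diagonally dominant from positive definite systems by the number of queries needed to compute one coordinate of the solution. Harrow, Hassidim and Lloyd [14] encoded quantum circuits in succinctly described linear systems. Serry and Liu [15] proved that the value problem for succinct linear quadratic regulators is BQP-complete. These results concern oracles or implicitly given matrices, and the problems in [14], [15] are easy for quantum computers. Our models are explicit, and our lower bounds concern the size of every strategy with a good expected cost.

### B. Contribution

We classify the graphs that allow efficient near-optimal estimation for all weights, and the sign patterns of weights that allow it on all graphs. The lower bounds are conditional on one-way functions.

1. On a fixed *narrow* graph (Definition 1), or with a *balanced* weight (Definition 2), the factor $1+\varepsilon$ is attainable in time polynomial in the instance size, $\kappa$ and $1/\varepsilon$ (Theorems 1 and 2). No common past and no mixing condition are needed.
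2. For every other graph or sign pattern, polynomial-size estimators cannot guarantee the factor $\kappa^{1-\delta}$, provided one-way functions secure against circuits exist (Theorem 4). In the worst case, ignoring the coupling is then almost the best that can be done efficiently. The same holds for quantum estimators if the functions resist quantum circuits.
3. For fixed signal dimension, work $2^{O(M)}$ times a polynomial always gives the factor $1+\kappa/M^2$ (Theorem 3). In all the hard cases this is sharp up to constants, provided exponentially hard one-way functions of linear size exist (Theorem 4).

Theorem 5 transfers the lower bounds to state feedback. We do not give a full classification for control.

Several tools are borrowed. Random-walk inversion is due to von Neumann and Ulam [16]. The description of iterated expectations by a Markov chain is from [17], [18], and the polynomial in Theorem 3 is standard in least-squares iteration [19]. The lower bound uses the circuit encoding of [14], the inner-product decoding of Goldreich and Levin [20], and the hashing of preimages as in [21].

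### C. Notation

For random vectors, $\langle f,g\rangle=\mathbf E f^Tg$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_W^2=\langle f,Wf\rangle$. For a matrix, $\|H\|$ is the spectral norm and $|H|$ is the entrywise absolute value. The all-ones vector is $\mathbf 1$. Algorithms and circuits may toss coins with a computed rational bias. Fair bits simulate such a toss exactly in expected polynomial time.

## II. Linear Quadratic Team Theory

Let $x=(x_1,\dots,x_N)$ be a random vector on a finite probability space, with $x_i\in\mathbb R^{n_i}$ and $n=\sum_i n_i$. Node $i$ knows a random variable $Y_i$ and forms an estimate $u_i(Y_i)$. The cost is
$$J(u)=\|x-u\|_W^2,\qquad \kappa^{-1}I\preceq W\preceq I, \tag{1}$$
where $\kappa$ is an integer. A randomized estimator also uses coins independent of the model, and its cost is averaged over them.

Let $(Pf)_i=\mathbf E[f_i\mid Y_i]$. Then $P$ is the orthogonal projection onto the space $\mathcal D$ of estimators. The operator $B=PWP$ on $\mathcal D$ has spectrum in $[1/\kappa,1]$. Put
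$$\mathcal S=B^{-1}P,\qquad e=x-Px .$$

**Proposition 1.** *The optimal estimator is $u^*=Px+\mathcal SWe$. Its cost $J^*$ satisfies*
$$J(u)=J^*+\|u-u^*\|_W^2\quad(u\in\mathcal D),\qquad \|e\|^2+\|u^*-Px\|^2\le\kappa J^*. \tag{2}$$

*Proof.* We have $PW(x-u^*)=PWe-B\mathcal SWe=0$, which gives optimality and the identity. Since $e\perp\mathcal D$, the left side of the inequality equals $\|x-u^*\|^2$. Now use (1). ∎

In particular, the *separate filters* $Px$ have cost at most $\|e\|^2\le\kappa J^*$.

## III. Hidden Markov Systems over Graphs

Let $\{\xi(t)\}$ be a Markov chain on a finite set $\Xi$ with transition matrix $\Pi$. The signal $x_i(t)\in[-1,1]^{n_i}$ and the measurement $y_i(t)$ are given functions of $\xi(t)$. Measurement noise is included in the state.

Let $\mathcal G$ be a directed graph on the $N$ nodes. Let $d_{il}$ be the length of a shortest path from $l$ to $i$, with $d_{ii}=0$ and $d_{il}=\infty$ if $l$ does not reach $i$. As in [5], node $i$ estimates $x_i(T)$ from
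$$Y_i=\big(y_l(t):\ 1\le l\le N,\ 0\le t\le T-1-d_{il}\big). \tag{3}$$
Estimates do not affect the process, so each time $T$ gives its own problem (1) with $x=x(T)$. All numerical data are rational. The *size* of an instance is $T$ plus the number of bits in the tables describing the chain, signals, measurements, graph and weight.

Call an event $\{\xi(t)\in\Xi_t,\ 0\le t\le T\}$ a *box*. Fixing the values of any measurements defines a box, and boxes are closed under intersection.

**Proposition 2.** *The probability of a box can be computed in polynomial time. If it is positive, one can also compute the conditional law of $\xi(T)$ and draw a path conditioned on the box in polynomial time.*

*Proof.* Let $\lambda_T=1_{\Xi_T}$ and $\lambda_t=1_{\Xi_t}\cdot\Pi\lambda_{t+1}$. The probability is $\mathbf E\lambda_0(\xi(0))$. The conditioned path is Markov. Its initial law is reweighted by $\lambda_0$, and its transition probabilities are proportional to $\Pi(a,a')\lambda_{t+1}(a')$. ∎

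Thus $Px$ and $e$ can be evaluated on any path in polynomial time.

**Definition 1.** A graph is *narrow* if, whenever neither of two nodes reaches the other, every remaining node reaches both.

**Proposition 3.** *A narrow graph consists of a core whose strongly connected components are totally ordered by reachability, and possibly two terminal nodes. The terminal nodes reach no other node and are reached by every node of the core.*

*Proof.* If no two nodes are mutually unreachable, the whole graph is the core. Otherwise let $i,j$ be such a pair. All other nodes reach both. If $i$ reached one of them, it would reach $j$. So $i$ reaches no other node, and likewise $j$. The remaining nodes contain no mutually unreachable pair, since $i$ would have to reach it. ∎

The chain and the cycle studied in [5] are narrow. So is $1\leftarrow3\rightarrow2$, but $1\rightarrow3\leftarrow2$ is not.

**Definition 2.** A weight $W$, or its pattern of signs in $\{-1,0,1\}$, is *balanced* if there are $\tau_k\in\{\pm1\}$ with $\tau_k\tau_lW_{kl}\le0$ for all scalar coordinates $k\ne l$.

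By Harary's theorem [22], a pattern is unbalanced exactly when its graph of nonzero off-diagonal entries has a cycle with an odd number of positive entries.

## IV. Near-Optimal Distributed Estimators

For a set $V$ of nodes and a box $\mathcal E$ of positive probability, condition the chain on $\mathcal E$ and replace $W$ by its principal submatrix $W_V$, which also satisfies (1). Write $\mathcal S_V$ for the resulting operator $\mathcal S$. Norms and projections refer to the conditioned law, and $\|\mathcal S_V\|\le\kappa$.

**Definition 3.** In a class of instances, $V$ is *solvable* if there is a randomized procedure with the following property. Given $\mathcal E$, an accuracy $\eta\in(0,1]$, a subroutine evaluating a function $g$ on paths, a node $i\in V$ and the value of $Y_i$, it returns $u_i$ such that
$$\sum_{i\in V}\mathbf E\,|u_i-(\mathcal S_Vg)_i|^2\le\eta^2\|g\|^2 . \tag{4}$$
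Its running time and number of calls to $g$ are polynomial in the size, $\kappa$ and $1/\eta$.

Suppose the set of all nodes is solvable. Take $\mathcal E$ to be the whole space, $g=We$ and $\eta=\varepsilon/\kappa$, and add $Px$ to the output. By (2), the resulting estimator has cost at most $(1+\varepsilon)J^*$.

Every procedure below returns a linear combination of values of $g$. Its coefficients have a common denominator and polynomial bit length, so exact arithmetic can be used.

### A. Chains of Posterior Samples

**Lemma 1.** *Let $H$ be a rational symmetric matrix and $r\ge0$. Using $r+1$ conditional draws and one call to $g$ per coordinate, the nodes can compute a random vector whose mean over the coins is $(PH)^rPg$ and whose mean square is at most $\sqrt n\,\||H|\|^{2r}\|g\|^2$.*

*Proof.* Give each scalar coordinate $k$ the information of its node, and let $P_k$ be the corresponding conditional expectation. Put $\mu_k=(|H|^r\mathbf 1)_k$. If $\mu_k=0$, return zero. Otherwise draw $k_0=k,k_1,\dots,k_r$ with probability $\prod_{a=1}^r|H_{k_{a-1}k_a}|/\mu_k$. This can be done one index at a time from the vectors $|H|^a\mathbf 1$.

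Draw a path $\omega_0$ conditioned on the actual information of $k$. For $a=1,\dots,r$, draw $\omega_a$ conditioned on giving coordinate $k_a$ the same information as $\omega_{a-1}$. The node simulates all these draws locally. Return
$$\mu_k\,\operatorname{sgn}\Big(\prod_{a=1}^rH_{k_{a-1}k_a}\Big)\,g_{k_r}(\omega_r).$$
Given the indices, the mean of $g_{k_r}(\omega_r)$ is $P_{k_0}\cdots P_{k_r}g_{k_r}$, which proves the first claim. Each draw preserves the law of the path. The total mean square is therefore
$$\sum_{k,l}\mu_k(|H|^r)_{kl}\|g_l\|^2=\sum_l(|H|^{2r}\mathbf 1)_l\|g_l\|^2\le\sqrt n\,\||H|\|^{2r}\|g\|^2.\qquad∎$$

### B. Balanced Weights

**Theorem 1.** *For every instance with a balanced weight, on any graph, there is a randomized estimator with cost at most $(1+\varepsilon)J^*$. Each node computes its estimate in time polynomial in the size, $\kappa$ and $1/\varepsilon$.*

*Proof.* With $H=I-W$ we have $\|H\|\le1-1/\kappa$ and
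$$\mathcal Sg=\sum_{r\ge0}(PH)^rPg. \tag{5}$$
The diagonal of $H$ is nonnegative. Balance therefore gives $|H|=\operatorname{diag}(\tau)H\operatorname{diag}(\tau)$, so $\||H|\|\le1$.

Keep the first $M=\lceil\kappa\ln(2\kappa/\eta)\rceil$ terms of (5). The remainder has norm at most $\eta\|g\|/2$. Estimate each retained term by averaging $R$ independent runs of Lemma 1. The total variance is at most $M\sqrt n\,\|g\|^2/R$, so $R\ge2Mn/\eta^2$ gives (4). ∎

### C. Narrow Graphs

**Lemma 2.** *Any set of two nodes is solvable, whatever their dimensions and weight.*

*Proof.* Let $D$ be the block diagonal of $W_V$ and put $H=I-D^{-1}W_V$. Since $D$ commutes with $P$,
$$\mathcal S_Vg=\sum_{r\ge0}(PH)^rPD^{-1}g .$$
To see convergence, note that $D^{1/2}HD^{-1/2}$ is symmetric and at most $(1-1/\kappa)I$. Its two diagonal blocks vanish, so its spectrum is symmetric about zero. Hence both $\|H^r\|$ and $\|(PH)^r\|$ are at most $\sqrt\kappa(1-1/\kappa)^r$.

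The component at node $i$ of the $r$th term is obtained by applying $r+1$ conditional expectations to $(H^rD^{-1}g)_i$, alternating between the two nodes. Evaluating this function after $r+1$ alternating draws gives an unbiased estimate with mean square at most $\kappa^3\|g\|^2$. Truncate and average as in Theorem 1. ∎

The next lemma adds nodes that know little beyond what is common.

**Lemma 3.** *Let $V$ be the disjoint union of $U$ and $V'$, where $V'$ is solvable or empty. Let $Z$ be a tuple of measurements known to all nodes of $V$. Suppose that, given $Z$, the possible values of $Y_i$ can be listed in polynomial time for each $i\in U$. Then $V$ is solvable.*

*Proof.* The operator $\mathcal S_V$ acts separately on the events fixing $Z$, and both sides of (4) add over these events. We may thus include the observed value of $Z$ in the box. An estimator $\theta$ for the nodes of $U$ is now a table of polynomial size. Define
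$$g'(\theta)=g_{V'}-W_{V'U}\theta,\qquad \Phi(\theta)=\theta+P_U\big[g_U-W_{UU}\theta-W_{UV'}\mathcal S_{V'}g'(\theta)\big]. \tag{6}$$
The linear part of $\Phi$ is the identity minus a Schur complement of $PW_VP$. That complement has spectrum in $[1/\kappa,1]$. So $\Phi$ contracts by the factor $1-1/\kappa$. Its fixed point is $\theta^*=(\mathcal S_Vg)_U$, and $\|\theta^*\|\le\kappa\|g\|$.

Put $\eta'=\eta/(52\kappa^3)$ and $R=\lceil(3\kappa/\eta')^2\rceil$. To approximate $\Phi(\theta)$, draw $R$ paths for each $i\in U$ and each value of $Y_i$. On each path evaluate the bracket in (6), using the procedure for $V'$ with accuracy $\eta'$ and fresh coins. Then average.

Let $\gamma=\|g\|+\|\theta\|$. The bias of this approximation has norm at most $\eta'\gamma$. The sampled bracket has root mean square at most $3\kappa\gamma$, so the fluctuation of the average is also at most $\eta'\gamma$ in root mean square.

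Iterate from $\theta_0=0$, and let $\Delta_t$ be the root mean square of $\|\theta_t-\theta^*\|$. Since $\gamma\le2\kappa\|g\|+\|\theta-\theta^*\|$,
$$\Delta_{t+1}\le(1-1/\kappa+2\eta')\Delta_t+4\kappa\eta'\|g\| ,$$
and therefore
$$\Delta_t\le\big(\kappa \exp(-t/(2\kappa))+8\kappa^2\eta'\big)\|g\| .$$

Stop at $t=\lceil2\kappa\ln(6\kappa^2/\eta)\rceil$. Nodes of $U$ return their entries of $\theta_t$, and nodes of $V'$ run their procedure on $g'(\theta_t)$. The root mean square error is at most
$$\Delta_t+\kappa\Delta_t+\eta'(2\kappa\|g\|+\Delta_t)\le3\kappa\Delta_t+2\kappa\eta'\|g\|\le\eta\|g\| .$$
Because (4) is a sum of errors of individual nodes, each node may run its own copy of the iteration with private coins. ∎

**Theorem 2.** *Fix a narrow graph. For every instance on it, with any dimensions and any weight satisfying (1), there is a randomized estimator with cost at most $(1+\varepsilon)J^*$. Each node computes its estimate in time polynomial in the size, $\kappa$ and $1/\varepsilon$. The degree of the polynomial depends on the graph.*

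*Proof.* Let $U_1,\dots,U_p$ be the components of the core, ordered so that each reaches the later ones. Let $Z_l$ consist of the measurements of $U_1\cup\dots\cup U_l$ up to time $T-N$. By (3), it is known to $U_l,\dots,U_p$ and to the terminal nodes.

A node of $U_l$ hears only from $U_1,\dots,U_l$. Its information is thus determined by $Z_l$ and $\xi(T-N+1),\dots,\xi(T-1)$, which leaves at most $|\Xi|^{N-1}$ values to list. Start from the terminal pair, using Lemma 2, or from the empty set. Add $U_p,\dots,U_1$ in turn by Lemma 3. ∎

### D. Arbitrary Graphs and Weights

**Theorem 3.** *For every instance and every integer $M\ge1$, there is a randomized estimator with*
$$J\le(1+\kappa/M^2)J^* .$$
*Its running time is $(36n)^M$ times a polynomial in the size and $M$.*

*Proof.* Define the polynomial $\phi(\lambda)=\sum_{r=0}^M\phi_r\lambda^r$ by
$$\phi(\sin^2\vartheta)=\frac{\sin((2M+1)\vartheta)}{(2M+1)\sin\vartheta}.$$
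Then $\phi_0=1$ and $\lambda\phi(\lambda)^2\le(2M+1)^{-2}$ on $[0,1]$. Up to sign, the numbers $(2M+1)\phi_r$ are the coefficients of the Chebyshev polynomial of degree $2M+1$. Hence
$$\sum_r|\phi_r|\le\frac{(1+\sqrt2)^{2M+1}}{2M+1}\le6^M .$$

Let $v=u^*-Px$, so that $Bv=PWe$. Then
$$v-\phi(B)v=-\sum_{r=1}^M\phi_r(PW)^{r-1}P(We), \tag{7}$$
and (2) gives $\|\phi(B)v\|_W^2\le\kappa J^*/(2M+1)^2$.

Since $\||W|\|\le\sqrt n$, Lemma 1 estimates $(PW)^{r-1}P(We)$ with mean square at most $n^r\kappa J^*$. Average $2M^2(36n)^M$ independent runs for each term of (7), and add $Px$. The variance is at most $\kappa J^*/(2M^2)$. Adding the squared bias and using (2) proves the claim. ∎

### E. The Stationary Case

These estimators process the whole available history. Under a mixing condition, a fixed window suffices for the average cost criterion of [5]. The proof is in the Appendix.

**Proposition 4.** *Let the chain be stationary, with $\alpha\nu(a')\le\Pi(a,a')\le\nu(a')/\alpha$ for a positive probability vector $\nu$ and some $\alpha\in(0,1)$. Let $J_T^*$ be the optimal cost at time $T$. The optimal average cost is $J_\infty=\lim_TJ_T^*$, and $J_\tau^*\le J_\infty+\varepsilon$ for some*
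$$\tau=O\big(\kappa\alpha^{-2}\log^2(2n\kappa/(\alpha\varepsilon))\big).$$

For such chains, applying Theorem 1 or 2 to the last $\tau$ steps gives a time-invariant estimator. Its average cost is within $2\varepsilon$ of optimal, and its work per step is polynomial in the model size, $\kappa$, $1/\alpha$ and $1/\varepsilon$.

## V. Lower Bounds for Distributed Estimators

An estimator has *size* $S$ if the rule of each node is a circuit with at most $S$ gates. The circuits may share random bits, and they may depend on the instance in any way. The effort spent on their design is thus unrestricted.

To *invert* a function $h$ on $\{0,1\}^m$ is to find some preimage of $h(z)$ for uniformly random $z$. We use two assumptions on a family $\{h_m\}$.

- **(A)** The functions have polynomial-size circuits, and every polynomial-size circuit family inverts them with probability $m^{-\omega(1)}$.
- **(B)** The functions have circuits of size $O(m)$. For some $c\in(0,1)$ and all large $m$, no circuit of size $2^{cm}$ inverts $h_m$ with probability at least $2^{-cm}$.

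Assumption (A) is the existence of one-way functions secure against circuits. Assumption (B) is stronger, and the functions of [23] are candidates for it.

Throughout this section, fix one of the following two settings. Constants may depend on this choice, and all signals are scalar.

- **(G)** A graph that is not narrow, with arbitrary weights.
- **(W)** An unbalanced sign pattern for the weight, on the graph without links.

### A. A Sparse Linear System

Give real functions on $\{0,1\}^q$ the norm $\|f\|^2=2^{-q}\sum_sf(s)^2$. A *gate* is an orthogonal map of one of the forms
$$(Uf)(s)=f(\pi s),\qquad (Uf)(s)=\frac{f(s^0)+(-1)^{s_p}f(s^1)}{\sqrt2}.$$
In the first, $\pi$ is a NOT, controlled NOT or Toffoli permutation. The second is the Hadamard gate at position $p$, and $s^0,s^1$ denote $s$ with that bit set to $0,1$. Each gate involves at most three positions and is its own inverse.

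Let $U_1,\dots,U_L$ be gates, of which an even number are Hadamard gates. Introduce unknowns $F(\ell,s)$ for $0\le\ell\le L$, and one equation for each pair $(\ell,s)$:
$$\begin{aligned}
F(0,s)&=1 &&\text{if }\ell=0,\\
F(\ell,s)-F(\ell-1,\pi s)&=0&&\text{if }U_\ell\text{ is a permutation},\\
F(\ell,s)-F(\ell-1,s^0)-(-1)^{s_p}F(\ell-1,s^1)&=0&&\text{for the 1st, 3rd, \dots\ Hadamard gate},\\
F(\ell-1,s)-F(\ell,s^0)-(-1)^{s_p}F(\ell,s^1)&=0&&\text{for the 2nd, 4th, \dots\ Hadamard gate}.
\end{aligned} \tag{8}$$
Write $F_\ell=F(\ell,\cdot)$. The solution is $f_\ell=\gamma_\ell U_\ell\cdots U_1\mathbf 1$, where $\gamma_\ell=1$ after an even number of Hadamard gates and $\gamma_\ell=\sqrt2$ after an odd number.

**Lemma 4.** *For any $F$, let $r_\ell(s)$ be the residual of equation $(\ell,s)$. Then*
$$\|F_L-f_L\|^2\le(L+1)\sum_{\ell=0}^L\|r_\ell\|^2 .$$

*Proof.* The differences $E_\ell=F_\ell-f_\ell$ satisfy $E_0=r_0$ and, in the other three cases,
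$$E_\ell=U_\ell E_{\ell-1}+r_\ell,\qquad E_\ell=\sqrt2\,U_\ell E_{\ell-1}+r_\ell,\qquad E_\ell=U_\ell(E_{\ell-1}-r_\ell)/\sqrt2 .$$
In each case $\|E_\ell\|/\gamma_\ell\le\|E_{\ell-1}\|/\gamma_{\ell-1}+\|r_\ell\|$. Sum over $\ell$ and apply the Cauchy–Schwarz inequality. ∎

### B. The Corresponding Estimation Problem

**Lemma 5.** *In either setting there are constants $C_0,C$ with the following property. For every system (8) and every integer $\kappa\ge C_0$, there is an instance with $O(qL)$ states, horizon $T=q+2$ and $J^*\le C/\kappa$. The information of one node $j$ is a pair $(v,\beta')$, where $v$ names an unknown and $\beta'$ is a bit. For every deterministic estimator $u$, the function*
$$F(v)=u_j(v,0)-u_j(v,1) \tag{9}$$
*satisfies $\|F_L-f_L\|^2\le CL^2J(u)$.*

*Proof. The weight.* Write $\tilde x=x-u$. In setting (G), choose mutually unreachable nodes $i,j$ and a third node $k$ that does not reach $j$. Define $W_0$ by $\tilde x^TW_0\tilde x=(\tilde x_i+\tilde x_j+\tilde x_k)^2$, and let $W_1=I$.

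In setting (W), number a cycle with an odd number of positive entries as $1,\dots,K$. Take $(i,j,k)=(1,2,3)$ and define
$$\tilde x^TW_0\tilde x=(\tilde x_1+\tilde x_2+\tilde x_3)^2+\sum_{l=4}^K\big(\tilde x_l+\tilde x_{l-1}-(-1)^l\tilde x_1\big)^2 . \tag{10}$$
The entries $(1,l)$ with $3\le l<K$ cancel. The remaining off-diagonal entries are $+1$ at $(l,l+1)$ and $-(-1)^K$ at $(1,K)$, so an odd number are positive. Changing the signs of nodes preserves this parity and can make all entries $(l,l+1)$ positive. We may therefore assume that the given pattern $\Sigma$ agrees with $W_0$ on the cycle. Let $W_1=\Sigma+NI$, where $\Sigma$ has zero diagonal. Then $W_1\succeq I$.

In both settings choose an integer $C_0\ge\|W_0\|+\|W_1\|$ and put
$$W=W_0/C_0+W_1/\kappa .$$
This weight satisfies (1), and in setting (W) it has exactly the pattern $\Sigma$.

*The process.* Write equation $(\ell,s)$ as
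$$\sum_{a\in\mathbb Z_3}\sigma_aF(v_a)=1_{\{\ell=0\}},\qquad\sigma_a\in\{-1,0,1\},$$
with $\sigma_a=0$ and $v_a=(\ell,s)$ for unused terms. Draw $\ell$, $s$, $a\in\mathbb Z_3$ and $\beta\in\{0,1\}$ independently and uniformly. Let $\beta'$ be $\beta$, $1-\beta$ or $0$ according as $\sigma_a$ is $1$, $-1$ or $0$. The measurements are as follows.

| Node | Times $0,\dots,q$ | Time $q+1$ |
|---|---|---|
| $i$ | $(\ell,s)$ | $a+\beta \bmod 3$ |
| $k$ | $(\ell,s)$ | $a$ |
| $j$ | $v_a$ | $\beta'$ |

The level is shown at time $0$, and the string is shown one bit at a time. The only nonzero signal is $x_i(T)=1_{\{\ell=0\}}(1-\beta)/3$. In setting (W), nodes $4,\dots,K$ measure the whole state. All other measurements are constant.

A chain with $O(qL)$ states generates this process. Its state holds the time, $\ell$, $a$, $\beta$, the current bit of $s$, and the at most three bits involved in $U_\ell$. The latter are drawn at the start. They determine $\sigma_a$ and all the bits of $v_a$ that can differ from $s$.

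By (3), a measurement made at time $T-1$ is available only at its own node. Moreover, $j$ does not reach $i$, and neither $i$ nor $k$ reaches $j$. Node $k$ may hear part or all of $v_a$, but this is a function of $(\ell,s,a)$. Each of the three nodes therefore knows exactly its own row of the table.

*The lower bound.* Fix $(\ell,s)$ and put
$$D_{a,\beta}=u_i(\ell,s,a+\beta)+u_j(v_a,\beta')+u_k(\ell,s,a)-x_i(T).$$
In the sum $\sum_a(D_{a,0}-D_{a,1})$, the terms in $u_k$ cancel and those in $u_i$ telescope around $\mathbb Z_3$. What remains is
$$\sum_a\sigma_aF(v_a)-1_{\{\ell=0\}}=r_\ell(s).$$
Hence $r_\ell(s)^2\le6\sum_{a,\beta}D_{a,\beta}^2$. Averaging gives $(L+1)^{-1}\sum_\ell\|r_\ell\|^2\le36\,\mathbf ED^2$. Since $D=-(\tilde x_i+\tilde x_j+\tilde x_k)$, we have $\mathbf ED^2\le C_0J(u)$. Lemma 4 now gives the stated inequality.

*The optimal cost.* Take $u_j(v,\beta')=-\beta'f(v)$. Define $u_i(\ell,s,0)=0$ and
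$$u_i(\ell,s,a+1)-u_i(\ell,s,a)=\sigma_af(v_a)-\tfrac13\,1_{\{\ell=0\}} .$$
This is consistent modulo $3$ because $f$ solves (8), and it makes $D_{a,0}=D_{a,1}$. Choose $u_k(\ell,s,a)$ so that both vanish. In setting (W), nodes $4,\dots,K$ successively choose their estimates to annul the other squares in (10). All remaining nodes output zero.

Then $\tilde x^TW_0\tilde x=0$, and $|\tilde x|$ is at most a constant times $1+\sum_a|f(v_a)|$. Each map $s\mapsto v_a$ is at most two-to-one and $\|f_\ell\|^2\le2$. So $\|\tilde x\|$ is bounded by a constant, and $J^*\le C/\kappa$. ∎

### C. Good Estimators Invert Functions

We use the following result of [24]: there are pairwise independent families of functions from $\{0,1\}^m$ to itself whose members have circuits of size $O(m)$. Padding the input and truncating the output gives any output length $O(m)$.

**Proposition 5.** *In either setting there is a constant $C\ge C_0$ with the following property. Let $h$ on $\{0,1\}^m$ have a circuit of size $\Lambda$, counting inputs and outputs. Let $1\le b\le m$ and $\kappa\ge C_0$ be integers. There is an instance of size polynomial in $\Lambda$ and $\log\kappa$ with $J^*\le C/\kappa$, such that every estimator with*
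$$J\le\frac{b}{Cm\Lambda^2} \tag{11}$$
*yields an algorithm that inverts $h$ with probability at least $2^{-b}/(32m)$. The algorithm uses $O(m\log 2m)$ evaluations of the estimator of node $j$, and further work polynomial in $\Lambda$ and the length of their outputs.*

*Proof. Isolating preimages.* Let $N_z=|h^{-1}(h(z))|$. For some integer $p$ with $1\le p\le\lceil m/b\rceil$, the set
$$X=\{z:\ 2^{(p-1)b}\le N_z\le2^{pb}\}$$
has probability at least $b/(2m)$. Draw $\chi$ from a pairwise independent family with $pb+1$ output bits, and put $\tilde h=(h,\chi)$. A given $z\in X$ shares its value of $\tilde h$ with another input with probability at most $N_z2^{-pb-1}\le1/2$. We can therefore fix $\chi$ so that
$$X'=\{z\in X:\ \tilde h^{-1}(\tilde h(z))=\{z\}\}$$
has probability at least $b/(4m)$.

*The gates.* Use input, output and work registers, with an even total number $q=O(\Lambda)$ of bits. First apply a Hadamard gate to every position outside the input register. This turns $\mathbf 1$ into $2^{(q-m)/2}$ times the indicator of the strings $(z,0,0)$. Next apply $O(\Lambda)$ permutation gates taking $(z,0,0)$ to $(z,\tilde h(z),0)$, by computing $\tilde h$, copying it and undoing the computation [25]. Finally apply a Hadamard gate to each input position.

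There are $q$ Hadamard gates in all, and $L=O(\Lambda)$. For $z\in X'$ and $\rho\in\{0,1\}^m$,
$$f_L(\rho,\tilde h(z),0)=2^{q/2-m}(-1)^{\rho\cdot z}. \tag{12}$$
Take the instance that Lemma 5 associates with these gates.

*Decoding.* A randomized estimator defines a random deterministic one with the same expected cost: fix the shared bits, and run each circuit once, independently, on every possible input. The inverter generates the entries of this table when it needs them and stores them. Let $F$ be given by (9).

Call $(\rho,z)$ *wrong* if $z\in X'$ and $F_L(\rho,\tilde h(z),0)$ does not have the sign of (12). Distinct wrong pairs give distinct strings, and each contributes at least $2^{-2m}$ to $\|F_L-f_L\|^2$. By Lemma 5 and (11), with $C$ large enough, a uniform pair is wrong with probability at most $b/(64m)$.

Call $z\in X'$ *good* for a table if at most one eighth of the pairs $(\rho,z)$ are wrong. By Markov's inequality, $z$ is good with probability at least
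$$\frac b{4m}-\frac b{8m}=\frac b{8m},$$
taken over $z$ and the table.

Suppose $z$ is good and $\tilde h(z)$ is given. Draw $\rho$ uniformly, and compare the signs of $F_L$ at $\rho$ and at $\rho$ with bit $l$ flipped. This reveals $z_l$ with probability at least $3/4$. Majority votes over $O(\log 2m)$ draws for each $l$ recover $z$ with probability at least $1/2$.

Given only a value of $h$ at a uniform input, the inverter guesses the value of $\chi$ uniformly and decodes. For each $z\in X'$, the resulting pair equals $\tilde h(z)$ with probability
$$N_z2^{-m}\,2^{-pb-1}\ge2^{-m}\,2^{-b-1}.$$
These events are disjoint and independent of the table. The success probability is thus at least $2^{-b-1}\cdot\frac b{8m}\cdot\frac12\ge2^{-b}/(32m)$. ∎

### D. The Remaining Graphs and Weights

**Theorem 4.** *Fix a graph that is not narrow, as in (G), or an unbalanced sign pattern, as in (W).*

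*(a) Assume (A), and let $\delta\in(0,1)$. There is a sequence of instances, with size and $\kappa\to\infty$ polynomial in $m$, on which every sequence of estimators of size polynomial in $m$ has*
$$J>\kappa^{1-\delta}J^*$$
*for all large $m$.*

*(b) Assume (B). There is $c'>0$ with the following property. For all large $m$ and all integers $\kappa$ with $m^2\le\kappa\le2^m$, there is an instance of size polynomial in $m$ on which the best ratio $J/J^*$ among estimators of size $S=2^{c'm}$ is*
$$\Theta\big(\kappa/\log^2S\big).$$

*If the assumption used holds against quantum circuits, the conclusion also holds for quantum circuits at the nodes, with classical shared randomness.*

*Proof.* Replacing biased coins by fair bits changes the success probability of an inverter by at most $2^{-2m}$, at polynomial cost in size. This does not affect the estimates below.

(a) Apply Proposition 5 to $h_m$ with $b=1$ and $\kappa=\lceil(C^2m\Lambda^2)^{1/\delta}\rceil$. An estimator with $J\le\kappa^{1-\delta}J^*$ has $J\le C\kappa^{-\delta}$, and so satisfies (11). If it has polynomial size, it gives a polynomial-size inverter with success probability $\Omega(1/m)$. By (A), this happens for only finitely many $m$.

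(b) Now $\Lambda=O(m)$. Take $b=\lceil cm/2\rceil$. For small enough $c'$, an estimator of size $2^{c'm}$ satisfying (11) would give an inverter of size at most $2^{cm}$ with success probability above $2^{-cm}$. Hence every such estimator has $J=\Omega(m^{-2})$, while $J^*\le C/\kappa$. Conversely, Theorem 3 with $M$ a sufficiently small multiple of $m$ gives an estimator of size at most $2^{c'm}$ and ratio $O(\kappa/m^2)$.

The inverter only evaluates the estimator on classical inputs, so the same proof applies to quantum circuits. ∎

The lower bounds restrict only node $j$. They remain valid if all other nodes have unlimited computing power.

## VI. Distributed State Feedback with Hidden Markov Disturbances

Consider the plant and cost
$$\zeta(t+1)=u(t)+w(t),\quad\zeta(0)=0,\qquad J=\sum_{t=0}^T\mathbf E\,\zeta(t+1)^TW\zeta(t+1), \tag{13}$$
where $w(t)$ is a function of $\xi(t)$. As in [5], the input $u_i(t)$ may depend on $\zeta_l(t')$ for $t'\le t-d_{il}$. The size of a controller is the total size of the circuits that map these histories to the inputs.

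**Theorem 5.** *In settings (G) and (W), the lower bounds of Theorem 4(a) and 4(b) hold for the control problem (13), under assumptions (A) and (B) respectively.*

*Proof.* Start from an instance of Lemma 5 and code its measurements as integers. Put $w(t)=\varepsilon_0y(t)$ for $t<T$ and $w(T)=-x(T)$. Choose a power of two $\varepsilon_0$, of polynomial bit length, so that $\sum_{t<T}\|w(t)\|^2\le1/\kappa$.

If zero inputs are used before time $T$, the states reveal the information (3). Applying the optimal estimator at time $T$ shows that the optimal control cost is at most $(C+1)/\kappa$.

Conversely, take any controller and fix its tables as in Proposition 5. By induction on $t$ and the triangle inequality for $d$, the input $u_i(t)$ is a function of $w_l(t')$, $t'\le t-1-d_{il}$. So $u(T)$ is an estimator, and its cost is the last term of (13). Node $j$'s estimate can be evaluated by simulating the controllers of the nodes that reach $j$. Proposition 5 and the proof of Theorem 4 therefore apply, with larger constants. ∎

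## VII. Conclusion

Weighted estimation of a finite hidden Markov process has near-optimal solutions of complexity polynomial in the size and $\kappa$ on each narrow graph, and for balanced weights on all graphs. Assuming one-way functions secure against circuits, neither class can be enlarged. Outside them, efficient estimators do little better than separate filters in the worst case. Under the exponential assumption (B), the worst-case gain from size $S$ is of order $\log^2S$.

Two questions remain open. One is the classification when the graph and the sign pattern are prescribed together. The other is state feedback on narrow graphs, where decisions at different times are also coupled.

## Appendix: Proof of Proposition 4

By stationarity, using only the last $\tau$ steps gives a copy of the problem at time $\tau$. So $J_T^*$ is nonincreasing, and its limit is the optimal average cost. Shift the present to time $0$. Let $P^{(t)}$ be the projection that uses only measurements from time $-t$ onwards, so that $P=P^{(T)}$.

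We first use the standard argument for filter stability [27]. The image of $\Pi$ has diameter at most $4\ln(1/\alpha)$ in Hilbert's projective metric. By Birkhoff's theorem [26], $\Pi$ contracts this metric by the factor $\tanh\ln(1/\alpha)\le1-\alpha^2$. Conditioning two laws on the same event does not increase their distance.

Let $f$ depend only on $\xi(-t),\dots,\xi(0)$, and let $T\ge t+\lambda$ for an integer $\lambda\ge1$. At each node, the conditional laws of this segment under $P$ and under $P^{(t+\lambda)}$ then have ratio between $\exp(-\Delta)$ and $\exp(\Delta)$, where $\Delta=4\ln(1/\alpha)(1-\alpha^2)^{\lambda-1}$. Consequently
$$\|Pf-P^{(t+\lambda)}f\|\le\vartheta\|f\|,\qquad\vartheta=\exp(\Delta)-1. \tag{14}$$

The series (5) converges for every weight satisfying (1). With $H=I-W$ we have $PWe=-PHe$, so
$$J_T^*=\langle x,W(x-u^*)\rangle=\sum_{r\ge0}\langle x,W(PH)^re\rangle .$$
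Define $e_0=x-P^{(\lambda)}x$ and $e_r=P^{((r+1)\lambda)}He_{r-1}$. Then $\|e_r\|\le\|x\|\le\sqrt n$, and $e_r$ depends only on the last $(r+1)\lambda$ steps. By (14) and induction,
$$\|(PH)^re-e_r\|\le(r+1)\vartheta\|x\|\qquad\text{for }T\ge(r+1)\lambda .$$
Thus, for all $T\ge\tau=(M+1)\lambda$,
$$\Big|J_T^*-\sum_{r=0}^M\langle x,We_r\rangle\Big|\le n\big((M+1)^2\vartheta+\kappa\exp(-M/\kappa)\big).$$
The sum on the left does not depend on $T$. The right side is at most $\varepsilon/2$ for suitable $M=O(\kappa\log(2n\kappa/\varepsilon))$ and $\lambda=O(\alpha^{-2}\log(2n\kappa/(\alpha\varepsilon)))$. Comparing $T=\tau$ with $T\to\infty$ completes the proof. ∎
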